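# Learn Locally, Correct the Remainder: The Exact Price of Cut-Edges in Distributed GNN Training

Claude

*Autonomous unpublished manuscript*

## Abstract

When a graph is split across machines and the cut-edges are dropped, the machines optimize the wrong objective. Ramezani et al. (2022) called the resulting error irreducible and proposed removing it with a server that inspects the full graph. We determine how much of this error is unavoidable. Suppose a graph of effective size $n$ is split at random over $P$ machines, and the server inspects the neighborhoods of $S$ nodes. Put $\Lambda=1+\log_P\frac{n}{S+1}$. For mean-aggregation Graph Neural Networks (GNNs) of fixed size whose activations have smoothness $\alpha>1$, the minimax excess training loss is

$$
\Theta\Big(\Lambda^{-\alpha}\,\min\Big\{1,\sqrt{\ln(1+\Lambda)/(S+1)}\Big\}\Big).
$$

Thus the error vanishes on large graphs even with no server correction, and the gains from local data and from the server multiply. For analytic activations the error decays as a power of $n$. For ReLU networks there is a depth threshold of order $\log\log_P n$: below it the cut-edges can be dispensed with, and above it they cannot. The upper bounds rest on an approximation theorem for message passing whose exponent does not depend on depth. The lower bounds allow unlimited computation, unlimited communication and an adaptive server.

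## 1 Introduction

A GNN computes the representation of a node from its neighbors. Distributing its training therefore raises a difficulty that independent samples do not: some edges join nodes on different machines. Following these *cut-edges* is expensive and may be forbidden. Dropping them changes the loss.

Ramezani et al. (2022) studied the second option. Their convergence bound for parallel SGD with periodic averaging (PSGD-PA) contains a residual term that does not decrease with training time. Their algorithm, *Learn Locally, Correct Globally* (LLCG), adds gradient steps on a server that has the full graph. Both of their theorems are upper bounds for particular methods, and the number of corrections they prescribe depends on gradient norms along the trajectory. This leaves two questions. Is the residual a defect of the local objective, or has information been lost? And how much must the server see to reach a given accuracy?

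In this paper, we answer both questions for randomized partitions. The answer comes from one principle: *the local subgraphs determine the polynomial part of the loss up to degree of order $\log_P n$, and in the worst case no more.* We establish it in three steps.

First, we approximate a GNN loss by *tree polynomials*, which are linear combinations of feature products averaged over small branching random walks. Replacing each activation by a polynomial would multiply degrees across layers, giving degree $\varepsilon^{-L/\alpha}$ for accuracy $\varepsilon$ at depth $L$. We show that degree $O(\varepsilon^{-1/\alpha})$ suffices at every fixed depth, on all graphs simultaneously (Theorem 1).

Second, the machines estimate the polynomial without bias from the trees that survive the partition. The server estimates only the remainder. The remainder is uniformly small, so the server's sampling error is multiplied by the approximation error (Theorem 2).

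Third, we construct graphs whose local subgraphs hide the higher degrees. This gives a matching lower bound, including the factor $\sqrt{\ln(1+\Lambda)}$ (Theorem 3).

**Related works.** Methods for handling cut-edges fall into two groups.

(1) *Methods that restore access to them.* LLCG uses a server, and Guo et al. (2026) exchange boundary embeddings. Xu et al. (2026) repartition until every edge has been local, and prove asymptotic unbiasedness for losses that average single-neighbor contributions.

(2) *Methods that train on induced subgraphs.* Zhu et al. (2023) advocate random partitions and show, in a one-layer model, that they equalize the expected local gradients. Zeng et al. (2020) reweight edges so that each aggregation is unbiased, which leaves the bias caused by nonlinearities. Wang et al. (2026) bound the bias of the induced-subgraph objective. To our knowledge, no earlier work gives the minimax error of training from one partition without its cut-edges, with or without a server.

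Several of our tools have precedents. Pairing polynomial approximation with moment matching is classical in functional estimation (Lepski et al., 1999; Cai & Low, 2011; Wu & Yang, 2016). Our hard graphs simulate the erasure channel of population recovery (Polyanskiy et al., 2017). Inverse-probability weighting of subgraphs is analyzed by Klusowski & Wu (2018), and our server term is a difference estimator in the sense of Cassel et al. (1976). Böker et al. (2023) relate message passing to tree densities qualitatively. Depth-independent exponents are known for multilevel Monte Carlo estimation of nested expectations (Syed & Wang, 2023). They are also known, up to logarithms, for quantum estimation (Blanchet et al., 2025; Sun et al., 2026). Our approximation argument uses the same multilevel idea. It controls both degree and coefficients, and loses no logarithm when $\alpha>1$.

## 2 Background and problem formulation

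**Training on the full graph.** Let $\mathcal G=(\mathcal V,\mathcal E)$ be a finite undirected graph with degrees $d_v\ge1$; self-loops are allowed. Node $v$ has attributes $z_v\in[-1,1]^d$, consisting of features $x_v$ and a label $y_v$. Mean aggregation is the operator

$$(Au)(v)=\frac1{d_v}\sum_{v'\in\mathcal N(v)}u(v').$$

A *model* is a finite circuit whose gates are real functions of a node $v$ and a parameter $\theta$. Its inputs are constants and coordinates of $z_v$ and $\theta$. Its operations are addition, multiplication, $A$, and composition with a univariate *activation*. Its output $f_\theta(v)$ is the loss at $v$. This covers mean-aggregation GCN, SAGE, APPNP and their residual versions, with the usual losses.

For a training set $\mathcal V_{\rm tr}$, the objective is

$$\mathcal L(\theta)=\frac1{|\mathcal V_{\rm tr}|}\sum_{v\in\mathcal V_{\rm tr}}f_\theta(v),\qquad \theta\in\Theta=[-1,1]^m .$$

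Other parameter boxes reduce to this one by scaling. We measure error by

$$\operatorname{exc}(\theta)=\mathcal L(\theta)-\min_\Theta\mathcal L,\qquad \operatorname{stat}(\theta)=\operatorname{dist}\big(-\nabla\mathcal L(\theta),N_\Theta(\theta)\big),$$

where $N_\Theta$ is the normal cone. At interior points, $\operatorname{stat}$ is the gradient norm.

**Distributed training without cut-edges.** The nodes are placed on $P\ge2$ machines. Machine $p$ holds the induced subgraph $\mathcal G_p$, together with the attributes, training indicators and original degrees of its nodes. An *$S$-correction algorithm* may use the data of all machines in any way. It may also choose $S$ nodes adaptively and inspect their full receptive fields in $\mathcal G$. It then outputs $\hat\theta\in\Theta$.

PSGD-PA has $S=0$. For LLCG, our $S$ is the total number of nodes in all server mini-batches.

**Limitations of the usual local objective.** A random partition does not by itself remove the residual. Take many disjoint three-node paths whose endpoints have features $+1$ and $-1$, and train on the centers with $f=(\theta-(Ax)^2)^2$. The minimizer is $0$. On two machines, about half of the centers keep exactly one neighbor. With empty means set to zero, the local objectives are minimized near $1/2$, however large the graph is.

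## 3 Proposed Algorithm: Learn Locally, Correct the Remainder

A *tree monomial* is an expression built by products and applications of $A$ from the constant $1$ and the *atoms*, which are the coordinates of $z$ and of $\theta/2$. Its degree is the number of occurrences of atoms and of $A$. A *tree polynomial* is a finite formal sum $Q=\sum_t c_t t$ of tree monomials. We write

$$\|Q\|_1=\sum_t|c_t|,\qquad \operatorname{size}(Q)=\max\{\deg Q,\ \ln\|Q\|_1\},\qquad \operatorname{size}(0)=0 .$$

> **Algorithm 1.** Input: a tree polynomial $Q=\sum_t c_t t$ approximating $f$, chosen without looking at the graph.
>
> 1. Each machine $p$ forms $\widehat{\mathcal L}_p=\sum_t c_t\hat t_p$ by Eq. (1).
> 2. The server draws $v_1,\dots,v_S$ independently and uniformly from $\mathcal V_{\rm tr}$ and inspects them.
> 3. Optimize over $\Theta$ the objective
> $$\widehat{\mathcal L}(\theta)=\sum_{p=1}^P\widehat{\mathcal L}_p(\theta)+\frac1S\sum_{s=1}^S(f_\theta-Q_\theta)(v_s),$$
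> omitting the last term if $S=0$.

### 3.1 Local estimation of the polynomial

Each tree monomial $t$ defines a rooted tree $T$ with at most $\deg t$ edges: a product glues trees at their roots, and $A$ adds a new root. Let $X:T\to\mathcal G$ be the branching walk that sends the root to a uniform training node and each child, independently, to a uniform neighbor of its parent's image. By induction on $t$, its training average is

$$\bar t(\theta)=\mu_t(\theta)\,\mathbb E_X[\chi_t(X)].$$

Here $\mu_t$ is a monomial in $\theta/2$, and $\chi_t(X)\in[-1,1]$ is a product of attributes of visited nodes.

Let $\Pi(X)$ be the probability, over the placement, that all nodes visited by $X$ share a machine. Machine $p$ uses

$$\hat t_p(\theta)=\mu_t(\theta)\sum_{X:T\to\mathcal G_p}\frac{\Pr[X]\,\chi_t(X)}{\Pi(X)}.\tag{1}$$

The walk probability $\Pr[X]$ refers to the full graph. It is $1/|\mathcal V_{\rm tr}|$ times a product of reciprocal degrees when the root is a training node, and zero otherwise. Hence Eq. (1) needs no cut-edge and no remote feature.

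### 3.2 Server correction of the remainder

The server evaluates $f-Q$ on its sampled nodes. The polynomials we construct have no larger receptive field than $f$, so this requires the same access as a correction step of LLCG.

Step 3 can be carried out by exchanging parameters and gradients. Alternatively, each machine can upload the coefficients of the polynomial $\widehat{\mathcal L}_p$ once. Our guarantees bound the residual left after $\widehat{\mathcal L}$ is optimized; any optimization error is added to them.

## 4 Theoretical Analysis

We state the assumptions, then the approximation theorem, the guarantee for Algorithm 1, and the lower bounds. The proofs are in the appendices.

### 4.1 Notations and assumptions

**Assumption 1 (randomized placement).** Nodes are placed independently. Node $v$ goes to machine $p$ with a known probability $\pi_v(p)\ge q>0$.

Uniform placement has $q=1/P$. One may also start from any partition, such as one computed by METIS, and reassign each node uniformly with probability $\delta$. This gives $q=\delta/P$.

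**Assumption 2 (effective size $n$).** A random walk started at a uniform training node is at any given node, at any given step, with probability at most $1/n$.

Every graph satisfies this with $n=|\mathcal V_{\rm tr}|\,d_{\min}/d_{\max}$. Indeed, the initial distribution is dominated by the stationary measure $d_v/(|\mathcal V_{\rm tr}|d_{\min})$. For regular graphs of any degree, $n=|\mathcal V_{\rm tr}|$.

For $S+1\le n$, define

$$\Lambda=1+\frac{\ln\big(n/(S+1)\big)}{\ln(1/q)},\qquad \Gamma=\min\Big\{1,\sqrt{\frac{\ln(1+\Lambda)}{S+1}}\Big\}.$$

For a gate $u$, the norm $\|u\|$ is the supremum of $|u|$ over all graphs, nodes and $\theta\in[-2,2]^m$. For $\alpha\ge1$ and $r=\lceil\alpha\rceil-1$, the norm $\|\sigma\|_{C^\alpha}$ is the largest of $\|\sigma^{(i)}\|_\infty$, $i\le r$, and the $(\alpha-r)$-Hölder constant of $\sigma^{(r)}$.

We consider three classes of models. The constants $c,C>0$ never depend on the graph, $n$, $P$, $q$ or $S$.

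- **(a) $\alpha$-smooth models, $\alpha>1$.** Every activation has finite $C^\alpha$ norm. Since gates are bounded, local smoothness suffices. Constants depend only on $\alpha$, the circuit's wiring and constant inputs, and a bound on these norms.
- **(b) Analytic models.** Every activation is analytic near a compact interval containing the range of its argument. Examples are tanh, sigmoid, GELU and softplus networks with square or cross-entropy loss. Constants depend on the model.
- **(c) ReLU networks of depth $L\ge1$ and width $w$.** Here $h^{(0)}=x$ has dimension at most $w$, and
$$h^{(\ell)}=\operatorname{ReLU}\big(W_1^{(\ell)}h^{(\ell-1)}+W_2^{(\ell)}Ah^{(\ell-1)}+b^{(\ell)}\big),\qquad f=|\langle a,h^{(L)}\rangle-y|.$$
All weights and biases are trainable in $[-2,2]$. Constants depend only on $w$.

### 4.2 Approximating message passing by tree polynomials

**Theorem 1.** *For every integer $k\ge0$ there is a tree polynomial $Q_k$ of size at most $k$ with $\|f-Q_k\|\le\varepsilon_k$, where in the three classes*

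$$\text{(a) } \varepsilon_k=C(k+1)^{-\alpha},\qquad \text{(b) } \varepsilon_k=Ce^{-ck},\qquad \text{(c) } \varepsilon_k=(C/\eta)^{L+1}(k+1)^{\eta-1}.$$

*In (c), $\eta\in(0,1]$ is arbitrary.*

The rate in (a) is the one given by Jackson's theorem for a single function of one variable. Depth affects only the constant.

### 4.3 Distributed training with and without server correction

**Theorem 2.** *Let Assumptions 1 and 2 hold, with $0\le S\le n-1$. Run Algorithm 1 with $Q=Q_k$ and $k=\lfloor(\Lambda-1)/8\rfloor$. In the three classes, any minimizer $\hat\theta$ of $\widehat{\mathcal L}$ has $\mathbb E\operatorname{exc}(\hat\theta)$ at most*

$$\text{(a) } C\Lambda^{-\alpha}\Gamma,\qquad \text{(b) } \frac{Ce^{-c\Lambda}}{\sqrt{S+1}},\qquad \text{(c) } (C/\eta)^{L+1}\Lambda^{\eta-1}\Gamma .$$

*For any stationary point $\hat\theta$ of $\widehat{\mathcal L}$ on $\Theta$, the quantity $(\mathbb E\operatorname{stat}(\hat\theta)^2)^{1/2}$ is at most $C\Lambda^{1-\alpha}\Gamma$ in class (a) with $\alpha\ge2$, and at most $Ce^{-c\Lambda}/\sqrt{S+1}$ in class (b).*

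Take uniform placement and $S=0$. With Lipschitz gradients ($\alpha=2$), the squared-gradient residual is $O((\log P/\log n)^2)$, in place of the constant residual of PSGD-PA. For analytic models it is $O(n^{-c/\log P})$. This holds although each edge between distinct nodes is lost with probability $1-1/P$.

### 4.4 Lower bounds for all algorithms

**Theorem 3.** *There are absolute constants $C_0,P_0$ with the following property. Let the placement be uniform and let $n\ge C_0(S+1)$ be an integer. For each model below and every $S$-correction algorithm, some graph satisfying Assumption 2 gives the stated bound.*

*(a) For $\alpha>1$, there is $\sigma$ with $\|\sigma\|_{C^\alpha}\le1$ such that the model $f=\sigma(\theta Ax)$ has*

$$\mathbb E\operatorname{exc}(\hat\theta)\ge c\Lambda^{-\alpha}\Gamma .$$

*For $\alpha\ge2$, there is such a $\sigma$ for which $f=\theta^2/2+\sigma(\theta+Ax)$ has $\mathbb E\operatorname{stat}(\hat\theta)\ge c\Lambda^{1-\alpha}/\sqrt{S+1}$. These activations depend only on $\alpha$ and $\Lambda$.*

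*(b) If $P\ge P_0$, the model $f=1-y\tanh(\theta Ax)$ has $\mathbb E\operatorname{exc}(\hat\theta)\ge e^{-C\Lambda}/\sqrt{S+1}$.*

*(c) The ReLU network of depth $L$ and width $w\ge3$ has*

$$\mathbb E\operatorname{exc}(\hat\theta)\ge \frac{c\min\{1,2^L/\Lambda\}}{\sqrt{S+1}}.$$

*For a worst-case deterministic placement, this bound becomes $c/\sqrt{S+1}$.*

Parts (a) of Theorems 2 and 3 give the minimax excess loss stated in the abstract, for every $P\ge2$ and every $S$ up to a constant fraction of $n$. The stationarity bounds match when $S=0$, and otherwise differ by $O(\sqrt{\ln(1+\Lambda)})$. The last assertion of Theorem 3 shows that Assumption 1 cannot simply be dropped.

**Effect of depth.** Ramezani et al. observed that dropping cut-edges hurts more as layers and machines are added, and left this for future study. Set $S=0$ and let $\log_P n\to\infty$. Theorem 2(c) with $\eta=1/2$ gives vanishing error when $L\le c\log\log_P n$. Theorem 3(c) gives constant error for every algorithm when $L\ge\log_2\log_P n$. At fixed depth, the choice $\eta=1/\ln(e\Lambda)$ shows that the error is $1/\Lambda$ up to powers of $\ln\Lambda$.

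**Number of corrections.** Suppose LLCG runs for $T$ steps with $O(\log T)$ rounds and a bounded number of fixed-size correction batches per round. Then $S=O(\log T)$. Theorem 3(a), with $\alpha=2$ and $n=T$, gives $\mathbb E\operatorname{stat}^2\ge c/\log^3T$. So this schedule cannot attain $O(1/\sqrt{PT})$ uniformly over graphs. This is consistent with Theorem 2 of Ramezani et al., in which the number of corrections grows with the length of the local epochs.

## 5 Concluding Remarks

Under a randomized partition, the constant residual of local training can be removed without seeing any cut-edge. What is lost is the high-degree part of the loss, and its magnitude determines both the remaining error and the value of a server correction.

These results concern information. They do not make nonconvex optimization efficient, and the constants are not optimized. Factors polynomial in $\log\log n$ remain open for fixed-depth ReLU networks and for stationarity with $S>0$.

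## A Proof of Theorem 1

### A.1 Useful lemmas

Size is subadditive under products and increases by at most $1$ under $A$. If $\sum|a_i|\le1$, then $\operatorname{size}(\sum a_iQ_i)\le\max_i\operatorname{size}(Q_i)$.

Fix $\beta>0$. For $M>0$ and $B\ge1$, write $u\in\mathcal A(M,B)$ if $\|u\|\le M$ and, for every integer $j\ge0$, some tree polynomial of size at most $B2^{\beta j}$ is within $2^{-j}$ of $u/M$. The atoms and the constant $1$ lie in $\mathcal A(1,1)$, and scaling $u$ scales $M$. If $u\in\mathcal A(M,B)$ and $u'\in\mathcal A(M',B')$, then

$$Au\in\mathcal A(M,B+1),\qquad u+u'\in\mathcal A(M+M',\max\{B,B'\}),\qquad uu'\in\mathcal A(3MM',B+B').\tag{2}$$

The first rule holds because $A$ is a contraction, and the second by taking a convex combination. The third holds because the normalized approximants have norm at most $2$.

The next two lemmas handle activations.

**Lemma 1.** *Let $\|g\|_{C^\alpha}\le1$ and $u\in\mathcal A(1,B)$. If $\alpha>1$ and $\beta=1/\alpha$, then $g(u)\in\mathcal A(C,CB)$. If $\alpha=1$ and $\beta=1+\eta$ with $0<\eta\le1$, then $g(u)\in\mathcal A(C,CB/\eta)$. The constant $C$ depends only on $\alpha$.*

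Call $u$ *geometric* if, for some $B$ and all integers $j\ge1$, it is within $2^{-j}$ of a tree polynomial of size at most $Bj$.

**Lemma 2.** *If $u$ is geometric and $\sigma$ is analytic near a compact interval containing its range, then $\sigma(u)$ is geometric.*

### A.2 Main proof of Theorem 1

If $f\in\mathcal A(M,B)$, then its approximation error at size $k$ is at most

$$2M\big(2B/(k+1)\big)^{1/\beta}.\tag{3}$$

To see this, use the zero polynomial when $k<B$, and otherwise use the largest $j$ with $B2^{\beta j}\le k$.

(a) Take $\beta=1/\alpha$ and proceed through the circuit using Eq. (2). At an activation with argument $u\in\mathcal A(M,B)$, write $\sigma(u)=Hg(u/M)$ with $\|g\|_{C^\alpha}\le1$, and apply Lemma 1. Eq. (3) gives the result.

(b) Inputs are geometric. Sums, products and $A$ preserve this property, by the argument for Eq. (2). Activations preserve it by Lemma 2. Hence $f$ is geometric, which is the claim.

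(c) Take $\beta=1+\eta$. For $\|u\|\le M$ we have $\operatorname{ReLU}(u)=Mg(u/M)$ with $g(t)=\min\{1,t_+\}$. By Eq. (2) and Lemma 1, one layer changes $(M,B)$, with $M\ge1$, to $(CM,CB/\eta)$. The readout and the absolute loss act as one more layer. Thus $f\in\mathcal A(C^{L+1},(C/\eta)^{L+1})$. Apply Eq. (3) and $1-\eta\le1/\beta\le1$.

All these constructions apply $A$ only where the circuit does, so they do not enlarge the receptive field. ∎

### A.3 Proof of Lemma 1

Fix a target accuracy $2^{-J}$. The case $J=0$ is trivial, so let $J\ge1$ and $K=2^{J/\alpha}$.

*Smoothing.* Let $\rho$ be a real Schwartz function whose Fourier transform is supported in $[-1,1]$ and equals $1$ near zero. Put $\rho_K(t)=K\rho(Kt)$ and $g_K=g*\rho_K$. Then

$$\|g-g_K\|_\infty\le CK^{-\alpha},\qquad \|g_K^{(i)}\|_\infty\le CK^i\ \ (i\ge0),\qquad \|g_K^{(i)}\|_\infty\le CK^{i-\alpha}\ \ (i\ge\lceil\alpha\rceil).\tag{4}$$

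The first bound follows from Taylor's formula and the vanishing moments of $\rho$. The second is clear for $i=0$. With $r=\lceil\alpha\rceil-1$, the third follows for $i=r+1$ from

$$g_K^{(r+1)}(t)=\int\big(g^{(r)}(t-s)-g^{(r)}(t)\big)\rho_K'(s)\,ds.$$

By Bernstein's inequality for bounded functions with spectrum in $[-K,K]$, each further derivative costs a factor at most $K$. So $C$ does not depend on $i$.

*Expansion, one level at a time.* Let $u_j$ approximate $u$ within $2^{-j}$ with size at most $s_j=B2^{\beta j}$, and take $u_0=0$. For $1\le j\le J$ define

$$\delta_j=u_j-u_{j-1},\qquad a_j=3K2^{-j},\qquad N_j=\lceil e^2a_j\rceil+J-j+\lceil\alpha\rceil .$$

Then $K\|\delta_j\|\le a_j$ and $\sum_{l>j}a_l\le a_j$. For $0\le j\le J$ let

$$H_j=\sum_{\substack{0\le i_l<N_l\\ (j<l\le J)}}g_K^{(i_{j+1}+\dots+i_J)}(u_j)\prod_{l=j+1}^J\frac{\delta_l^{i_l}}{i_l!}.$$

We have $H_J=g_K(u_J)$, while $H_0$ is a tree polynomial because $u_0=0$.

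We obtain $H_{j-1}$ from $H_j$ by expanding each derivative around $u_{j-1}$ to order $N_j-1$. Taylor's remainder and Eq. (4) give

$$\|H_j-H_{j-1}\|\le CK^{-\alpha}\frac{a_j^{N_j}}{N_j!}\prod_{l>j}e^{a_l}\le CK^{-\alpha}e^{a_j-N_j}\le CK^{-\alpha}e^{-(J-j)}.$$

The middle step uses $a^N/N!\le(ea/N)^N\le e^{-N}$ for $N\ge e^2a$. Also $\|g(u)-H_J\|\le2^{-J}+CK^{-\alpha}$, since $g$ is $1$-Lipschitz. Summing, we get $\|g(u)-H_0\|\le C2^{-J}$.

*Size.* Clearly $\deg H_0\le\sum_jN_js_j$. Since $K\|\delta_j\|_1\le2Ke^{s_j}\le a_j2^je^{s_j}$,

$$\|H_0\|_1\le C\prod_j\sum_{i<N_j}\frac{(K\|\delta_j\|_1)^i}{i!}\le C\prod_je^{a_j}(2^je^{s_j})^{N_j}.$$

We have $a_j\le N_j$, and $1+j\le Cs_j$ because $\beta\ge1/\alpha$. For a large enough constant $C'$, it follows that

$$\operatorname{size}(H_0/C')\le C\sum_jN_js_j\le CB\Big(K\sum_{j\le J}2^{(\beta-1)j}+\sum_{j\le J}(J-j+1)2^{\beta j}\Big).$$

The second sum is at most $C2^{\beta J}$. If $\beta=1/\alpha<1$, the first term is at most $CK=C2^{\beta J}$. If $\alpha=1$ and $\beta=1+\eta$, it is at most $C2^{\beta J}/\eta$. ∎

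### A.4 Proof of Lemma 2

After an affine change of variable, we may assume that $\|u\|<1$ and that $\sigma$ is holomorphic and bounded within distance $2r$ of $[-1,1]$, for some $r>0$. By Cauchy's estimate, $|\sigma^{(i)}|/i!\le Cr^{-i}$ within distance $r$ of the interval. That region contains a Bernstein ellipse with some parameter $\varrho>1$. The Chebyshev expansions therefore satisfy

$$\frac{\sigma^{(i)}}{i!}=\sum_{l\ge0}c_{il}T_l,\qquad |c_{il}|\le Cr^{-i}\varrho^{-l}.$$

Let $u_j$ be the approximants of $u$. Choose $j_0$ with $\|u_{j_0}\|\le1$ and $\sum_{j>j_0}3\cdot2^{-j/2}\le r/2$. Put $e_j=2^j(u_j-u_{j-1})/3$, so that $\|e_j\|\le1$. Taylor expansion at $u_{j_0}$ gives

$$\sigma(u)=\sum_{i,l\ge0}\ \sum_{j_1,\dots,j_i>j_0}\Big(c_{il}\prod_{h=1}^i3\cdot2^{-j_h}\Big)\,T_l(u_{j_0})\,e_{j_1}\cdots e_{j_i}.$$

Write this as $\sum_\omega c_\omega R_\omega$, where $c_\omega$ is the factor in parentheses and $\|R_\omega\|\le1$. The absolute coefficients of $T_l$ sum to at most $3^l$. Hence $\operatorname{size}(R_\omega)\le s_\omega:=B'(l+j_1+\dots+j_i)$ for a constant $B'$.

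Choose $c>0$ with $e^{cB'}\le\min\{\sqrt2,\sqrt\varrho\}$. Then

$$\sum_\omega|c_\omega|e^{cs_\omega}\le C\sum_l\varrho^{-l/2}\sum_i2^{-i}\le W$$

for some finite $W\ge1$. Keeping the finitely many terms with $s_\omega\le s$ gives error at most $We^{-cs}$ and size at most $s+\ln W$. Since $s\ge0$ is arbitrary, $\sigma(u)$ is geometric. ∎

## B Proof of Theorem 2

### B.1 Useful lemmas

A bar denotes the average over training nodes. For a random function $Z$ on $\Theta$, write $\|Z\|_*=(\mathbb E\sup_\Theta|Z|^2)^{1/2}$. The first lemma controls the machines and the second controls the server.

**Lemma 3.** *If $\operatorname{size}(Q)\le k$, then $Z=\sum_p\widehat{\mathcal L}_p-\bar Q$ and each of its first partial derivatives have $\|\cdot\|_*$ norm at most $(k+1)^2e^kq^{-k/2}n^{-1/2}$.*

**Lemma 4.** *Suppose $|r_\theta(v)|\le\varepsilon$, and $r$ is $H$-Lipschitz in $\theta\in\Theta$ for the $\ell_\infty$ norm. With the empty average taken as zero,*

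$$\Big\|\frac1S\sum_sr_\theta(v_s)-\bar r_\theta\Big\|_*\le C\varepsilon\min\Big\{1,\sqrt{\frac{m\ln(2+H/\varepsilon)}{S+1}}\Big\},$$

*where $C$ is absolute.*

### B.2 Main proof of Theorem 2

With $r=f-Q_k$,

$$\widehat{\mathcal L}-\mathcal L=\Big(\sum_p\widehat{\mathcal L}_p-\bar Q_k\Big)+\Big(\frac1S\sum_sr(v_s)-\bar r\Big).\tag{5}$$

Our choice of $k$ gives $\Lambda/9\le k+1\le\Lambda$ and $n\ge(S+1)q^{-8k}$. Since $q\le1/2$, we have $eq^{7/2}<1/4$. Lemma 3 therefore bounds the first term of Eq. (5), and its partial derivatives, by

$$(k+1)^24^{-k}/\sqrt{S+1}.$$

Up to constants, and after decreasing $c$ in class (b), this is below every bound in the theorem.

For the second term, Theorem 1 gives $|r|\le\varepsilon_k$. Markov's inequality for polynomials gives $\|\partial_jQ_k\|\le k^2(\|f\|+\varepsilon_k)$. We apply Lemma 4 in each class.

- In (a), $H\le C(k+1)^2$, so the logarithm is $O(\ln(k+2))$. The bound is $C\varepsilon_k\Gamma$.
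- In (b), the logarithm is $O(k+1)$, which is absorbed by decreasing $c$.
- In (c), $m=O(L)$, both $\|f\|$ and the Lipschitz constant of $f$ are at most $C^{L+1}$, and $\varepsilon_k\ge1/(k+1)$. Thus $m\ln(2+H/\varepsilon_k)=O(L^2\ln(k+2))$. The extra factor $L$ is absorbed in $C^{L+1}$.

The excess-loss bounds follow from $\operatorname{exc}(\hat\theta)\le2\sup_\Theta|\widehat{\mathcal L}-\mathcal L|$.

For gradients, let $k_i=2^i(k+1)-1$, so that $r=\sum_{i\ge0}(Q_{k_{i+1}}-Q_{k_i})$. By Bernstein's inequality, a polynomial of degree $N$ bounded by $M$ on $[-2,2]$ has derivative at most $NM$ in absolute value on $[-1,1]$. The differentiated series therefore converges uniformly on $\Theta$, and

$$|\partial_jr|\le2\sum_{i\ge0}k_{i+1}\varepsilon_{k_i}.$$

This is at most $C(k+1)^{1-\alpha}$ in (a) and at most $Ce^{-ck}$ in (b).

In (a) with $\alpha\ge2$, and in (b), the gradient of $f$ is Lipschitz uniformly over graphs. Applying Markov's inequality twice shows that $\partial_jr$ is $C(k+1)^4$-Lipschitz. Now apply Lemma 4 to each $\partial_jr$ as above. At a stationary point of $\widehat{\mathcal L}$ we have $\operatorname{stat}(\hat\theta)\le\sup_\Theta\|\nabla\widehat{\mathcal L}-\nabla\mathcal L\|_2$, which completes the proof. ∎

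### B.3 Proof of Lemma 3

Fix a monomial $t$ of $Q$. Its walk $X$ visits a set $U(X)$ of at most $k+1$ nodes, so

$$\Pi(X)=\sum_p\prod_{v\in U(X)}\pi_v(p)\ge q^k .$$

Let $Y_X$ be the indicator that $U(X)$ lies on one machine, divided by $\Pi(X)$. Over the placement, $Y_X$ has mean $1$ and variance at most $q^{-k}$. By Eq. (1),

$$\sum_p\hat t_p-\bar t=\mu_t(\theta)Z_t,\qquad Z_t=\mathbb E_X\big[\chi_t(X)(Y_X-1)\big].$$

The variables $Y_X$ and $Y_{X'}$ are independent when $U(X)$ and $U(X')$ are disjoint. By Assumption 2 and a union bound, two independent walks meet with probability at most $(k+1)^2/n$. Hence $\mathbb EZ_t^2\le(k+1)^2q^{-k}/n$.

On $\Theta$ we have $|\mu_t|\le1$ and $|\partial_j\mu_t|\le k$. The triangle inequality and $\sum_t|c_t|\le e^k$ give the claim. ∎

### B.4 Proof of Lemma 4

The bound $2\varepsilon$ is immediate and covers $S=0$. For $S\ge1$ we use the entropy maximal inequality (van der Vaart & Wellner, 1996, Theorem 2.14.1). For a class bounded by $\varepsilon$, it bounds the left side by

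$$C\varepsilon S^{-1/2}\int_0^1\sqrt{1+\ln N(t\varepsilon)}\,dt,$$

where $N$ is the covering number in the supremum norm. A grid on $\Theta$ gives $N(t\varepsilon)\le(1+H/(t\varepsilon))^m$. ∎

## C Proof of Theorem 3

### C.1 Useful lemmas

**The hard graphs.** Let $b=\lceil C_1\Lambda\rceil$ for a large absolute constant $C_1$, and let $D=200b$. The graph has $n$ blocks. Block $i$ has a center $c_i$, with feature $0$ and label $y_i\in\{\pm1\}$, and $D$ *slots*. The centers form the training set, and all other nodes have label $0$.

Each slot has two leaves, with features $+1$ and $-1$, and a spare node with feature $0$. A sign $\epsilon_{ij}$ decides its wiring. The leaf with feature $\epsilon_{ij}$ is joined to $c_i$, and the other leaf is joined to the spare.

Features and degrees do not depend on the signs. Assumption 2 holds because a walk stays in its uniformly chosen block. Set

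$$u_i=\tfrac12\sum_j\epsilon_{ij}\in\{-D/2,\dots,D/2\},\qquad\text{so that}\qquad (Ax)(c_i)=2u_i/D .$$

The component of $c_i$ is a star. So any prediction at $c_i$ computed from features is a function of $u_i$ alone.

Given a law $\nu$, draw the pairs $(u_i,y_i)$ independently from $\nu$, and arrange the signs of block $i$ uniformly subject to $u_i$. It suffices to prove each lower bound on average over such a random graph. When labels are not needed, we set $y_i=1$.

Let $\nu_n$ be the empirical law of the pairs. By Cauchy–Schwarz,

$$\mathbb E\|\nu_n-\nu\|_1\le\zeta:=\sqrt{2(D+1)/n}.$$

Since $D=O(\ln(n/(S+1)))$ uniformly in $P$,

$$D\zeta\sqrt{S+1}\ \text{ is as small as we wish once } C_0 \text{ is large.}\tag{6}$$

Call a sequence on $\{-D/2,\dots,D/2\}$ *hidden* if it is orthogonal to all polynomials of degree at most $0.9D$. The first lemma says that, for detecting a hidden perturbation, all the local data together are worth at most $S+1$ further inspections.

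**Lemma 5.** *Let $\nu=\nu_0+\xi$, where $\nu_0$ is a law, $|\xi|\le\gamma\nu_0$ with $\gamma\le1$, and $\xi(\cdot,y)$ is hidden for each $y$. For any $S$-correction algorithm, the laws of its output satisfy*

$$\operatorname{KL}(\mathbb P_\nu\,\|\,\mathbb P_{\nu_0})\le2\gamma^2(S+1).$$

*This also holds for the deterministic placement with all leaves on one machine and all other nodes on another.*

Put $\gamma_0=1/(4\sqrt{S+1})$. If $\nu_\pm=\nu_0\pm\xi$ satisfy Lemma 5 with $\gamma=\gamma_0$, Pinsker's inequality puts each output law within total variation $1/4$ of $\mathbb P_{\nu_0}$. So for any real function $\Xi$ of the output,

$$\mathbb P_{\nu_\tau}[\tau\,\Xi\le0]\ge1/4\quad\text{for some }\tau\in\{\pm1\}.\tag{7}$$

For an even sequence $a$, write $\tilde a(\phi)=\sum_ua(u)\cos(u\phi)$. For an integer $R\ge1$, let $\Delta_R(u)=(1-|u|/R)_+$. Its transform is the Fejér kernel

$$\tilde\Delta_R(\phi)=\frac{\sin^2(R\phi/2)}{R\sin^2(\phi/2)}.$$

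**Lemma 6.** *There is an even hidden sequence $\psi$, supported on $|u|\le96b$, such that $\|\psi\|_1\le1$, $0\le\tilde\psi\le1/16$ everywhere, and $\tilde\psi\ge1/30$ on $I=[\pi-1/3,\pi]$.*

**Lemma 7.** *Suppose the loss at the centers is $|h_\theta(u)-y|$. Suppose that both $h^*$ and $-h^*$ are of the form $h_\theta$, where $|h^*|\le1$. If $\psi\ne0$ is hidden and $\|\psi\|_1\le1$, then every $S$-correction algorithm has, for some $\nu$,*

$$\mathbb E\operatorname{exc}(\hat\theta)\ge\frac{\gamma_0}4\Big|\sum_u\psi(u)h^*(u)\Big|-2\zeta .$$

### C.2 Main proof of Theorem 3

**Part (a), excess loss.** Take $\sigma(t)=c_\alpha D^{-\alpha}\cos(\pi Dt/2)$, with $c_\alpha>0$ small enough that $\|\sigma\|_{C^\alpha}\le1$ for all $D\ge1$. The loss at $c_i$ is $c_\alpha D^{-\alpha}\cos(\pi\theta u_i)$.

Let $\phi_1,\dots,\phi_F$ be the multiples of $20\pi/b$ in $I$. For large $C_1$ we have $F\ge16\Lambda$. Set

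$$\gamma^2=\min\Big\{1,\frac{\ln F}{8(S+1)}\Big\}\ge\frac{\Gamma^2}8,\qquad \gamma'=3\cdot10^{-4}\gamma .$$

With $\psi$ from Lemma 6, define

$$\nu_0=\frac{\Delta_{100b}}{100b},\qquad \omega=\frac{\Delta_b}b,\qquad \nu_l=\nu_0-\gamma'\,\psi*\big(\omega\cos(\phi_l\,\cdot)\big).$$

The perturbation is supported on $|u|\le97b$. It is hidden, because convolution preserves vanishing moments. Its absolute value is at most $\gamma'/b$, which is at most $\gamma\nu_0$ on that support. So each $\nu_l$ is a law and Lemma 5 applies. Moreover,

$$\tilde\nu_l(\phi)=\tilde\nu_0(\phi)-\frac{\gamma'}2\tilde\psi(\phi)\big[\tilde\omega(\phi-\phi_l)+\tilde\omega(\phi+\phi_l)\big].$$

We have $\tilde\nu_0(\phi_l)=0$, $\tilde\omega(0)=1$ and $\tilde\omega\ge0$. Hence $\tilde\nu_l(\phi_l)\le-\gamma'/60$.

Now let $\phi\in[0,\pi]$ with $|\phi-\phi_l|\ge10\pi/b$. Both $\phi\pm\phi_l$ are at distance at least $10\pi/b$ from $2\pi\mathbb Z$, so $\tilde\omega\le1/100$ at both points. Since $\tilde\nu_0\ge0$, we get $\tilde\nu_l(\phi)\ge-\gamma'/1600$.

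Draw $l$ uniformly, and decode it as the index of the frequency nearest to $\pi|\hat\theta|$. By Lemma 5, the mutual information between $l$ and $\hat\theta$ is at most $\frac14\ln F$. By Fano's inequality, decoding fails with probability at least $1-\frac14-\frac{\ln2}{\ln F}\ge\frac12$. When it fails,

$$\tilde\nu_l(\pi\hat\theta)-\tilde\nu_l(\phi_l)\ge\gamma'/100 .$$

Passing from $\nu_l$ to the empirical law and using Eq. (6), we obtain

$$\mathbb E\operatorname{exc}(\hat\theta)\ge c_\alpha D^{-\alpha}(\gamma'/200-2\zeta)\ge c\Lambda^{-\alpha}\Gamma .$$

**Part (a), stationarity.** Let

$$\nu_0(u)=2^{-D}\binom D{u+D/2},\qquad \psi_0(u)=(-1)^u\nu_0(u).$$

The sequence $\psi_0$ is a multiple of the $D$-th finite difference, so it annihilates all polynomials of degree below $D$. Use the laws $\nu_\pm=\nu_0\pm\gamma_0\psi_0$.

Take $\sigma(t)=c_\alpha D^{-\alpha}\sin(\pi Dt/2)$, with $c_\alpha\le1/5$ small enough that $\|\sigma\|_{C^\alpha}\le1$. Then

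$$\mathcal L'(\theta)=\theta+\lambda Z\cos(\pi D\theta/2),\qquad \lambda=\tfrac\pi2c_\alpha D^{1-\alpha},\qquad Z=\frac1n\sum_i(-1)^{u_i}.$$

Since $\alpha\ge2$, we have $\mathcal L''\ge1/2$. So $\tau\theta\ge0$ implies $\operatorname{stat}(\theta)\ge\tau\mathcal L'(\theta)\ge\lambda\tau Z$, including at the endpoint $\theta=\tau$.

Under $\nu_\tau$, the variable $\tau Z$ has mean $\gamma_0$ and variance at most $1/n$. Applying Eq. (7) to $\Xi=-\hat\theta$ gives

$$\mathbb E\operatorname{stat}(\hat\theta)\ge\lambda(\gamma_0/4-n^{-1/2})\ge c\Lambda^{1-\alpha}/\sqrt{S+1}.$$

**Part (b).** At the centers the loss equals $|\tanh(\theta t_u)-y|$, where $t_u=2u/D$. We apply Lemma 7 with $h^*(u)=\tanh t_u$ and $\psi(u)=t_u\psi_0(u)$. This sequence annihilates degrees up to $D-2$, so it is hidden.

Up to sign, $\sum_u\psi(u)h^*(u)$ equals $D!\,D^{-D}$ times the divided difference of $t\tanh t$ at the $D+1$ points $t_u$. With $a_j=\pi(j+\frac12)$,

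$$t\tanh t=\sum_{j\ge0}\Big(2-\frac{2a_j^2}{t^2+a_j^2}\Big).$$

The divided difference of $1/(z-t)$ is $1/\prod_u(z-t_u)$. By partial fractions, that of $2a^2/(t^2+a^2)$ is $2/\prod_{u=1}^{D/2}(-a^2-t_u^2)$. All terms of the series thus contribute with the same sign. Keeping only $j=0$ gives

$$\Big|\sum_u\psi(u)h^*(u)\Big|\ge D!\,D^{-D}(1+\pi^2/4)^{-D/2}\ge6^{-D}\ge e^{-C\Lambda}.$$

For large $P_0$, we have $e^{-C\Lambda}\ge e^{-C}(n/(S+1))^{-1/4}$. For large $C_0$, the term $2\zeta$ in Lemma 7 is then at most half of the main term. The claim follows after enlarging $C$.

**Part (c).** Let $R=\lceil D2^{-L}\rceil$ and $t=u/R=aAx$, where $a=D/(2R)\le2^{L-1}$. The network can compute both signs of

$$\Delta_R(u)=(t+1)_+-2t_++(t-1)_+ .$$

For $L=1$ this is immediate. For $L\ge2$, the first $L-1$ layers carry the positive and negative parts of $Ax$, each layer multiplying them by $a^{1/L}\le2$. The last layer applies the final factor and forms the three displayed units.

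With $\psi$ from Lemma 6, Parseval's identity gives

$$\sum_u\psi(u)\Delta_R(u)=\frac1{2\pi}\int_{-\pi}^\pi\tilde\psi\,\tilde\Delta_R\ge\frac1{60\pi R}\int_I\sin^2(R\phi/2)\,d\phi\ge\frac cR .$$

The last step holds because the integral is positive for every integer $R\ge1$ and tends to $1/6$. Since $1/R\ge\frac12\min\{1,2^L/D\}$, Lemma 7 and Eq. (6) prove the bound.

For the deterministic placement in Lemma 5, no lower bound on $b$ is needed. Taking $b=1$ in the same argument gives $c/\sqrt{S+1}$. ∎

### C.3 Proof of Lemma 5

Call a slot *exposed* if one of its leaves shares a machine with its center or its spare. An unexposed slot contributes no local edge, whatever its sign.

Given the machine of the center, the slots of a block are independently unexposed with probability

$$\frac1P\Big(1-\frac1P\Big)^2+\Big(1-\frac1P\Big)\Big(1-\frac2P\Big)^2\ge\frac18 .$$

By a union bound, each is exposed with probability at most $4/P$.

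Call a block *heavy* if more than $0.9D$ of its slots are exposed, and *light* otherwise. Hoeffding's inequality and a union bound over subsets give

$$\Pr[\text{heavy}]\le\min\big\{e^{-D/800},\ 2^D(4/P)^{0.9D}\big\}\le P^{-cD}$$

for an absolute $c>0$. For large $C_1$, the expected number of heavy blocks is at most $nP^{-\Lambda}\le S+1$. In the deterministic placement no slot is exposed, so there are no heavy blocks for any $b\ge1$.

Condition on the placement and on the algorithm's internal randomness. We give the algorithm all labels, all exposed signs and all heavy blocks in full. We answer each inspection with the entire block containing the queried node. This only adds information.

Given $u$, a specified pattern with $s_+$ plus signs and $s_-$ minus signs has probability

$$\frac{(D/2+u)_{s_+}(D/2-u)_{s_-}}{(D)_{s_++s_-}},$$

where $(\cdot)_s$ is the falling factorial. This is a polynomial in $u$ of degree $s_++s_-$. Since $\xi$ is hidden, the initial view of a light block has the same law under $\nu$ and $\nu_0$.

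The likelihood ratio of a complete block lies in $[1-\gamma,1+\gamma]$. For a light block this remains true after conditioning on its initial view, because that view has likelihood ratio $1$. Unrevealed blocks remain conditionally independent throughout the interaction.

Since $\operatorname{KL}\le\chi^2$, each heavy block and each inspection contributes at most $\gamma^2$ to the divergence. The chain rule gives a total of at most $\gamma^2(2S+1)$, and data processing completes the proof. ∎

### C.4 Proof of Lemma 6

We use a smoothed version of the maximally flat filter of Herrmann (1971). Define $\psi$ through

$$\tilde\psi(\phi)=\mathbb E\Big(\frac Y{96b}-\frac{15}{16}\Big)_+,\qquad Y\sim\operatorname{Bin}\big(96b,\sin^2(\phi/2)\big).$$

This is an even trigonometric polynomial of degree at most $96b$, with values in $[0,1/16]$. Only values $Y>90b$ contribute, so it vanishes at zero to order greater than $180b=0.9D$. Hence $\psi$ is hidden.

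On $I$, Jensen's inequality gives

$$\tilde\psi(\phi)\ge\tfrac1{16}-\cos^2(\phi/2)\ge\tfrac1{16}-\tfrac1{36}>\tfrac1{30}.$$

The Bernstein polynomial of a $1$-Lipschitz function is $1$-Lipschitz, so $|\tilde\psi'|\le1/2$. By Cauchy–Schwarz and Parseval's identity,

$$\|\psi\|_1\le|\psi(0)|+\Big(\sum_{u\ne0}u^{-2}\Big)^{1/2}\Big(\sum_uu^2\psi(u)^2\Big)^{1/2}\le\frac1{16}+\frac\pi{2\sqrt3}<1 .\qquad∎$$

### C.5 Proof of Lemma 7

Normalizing to $\|\psi\|_1=1$ only increases $G=|\sum_u\psi(u)h^*(u)|$. Take

$$\nu_\tau(u,y)=\tfrac12\big(|\psi(u)|+\tau\gamma_0\,y\,\psi(u)\big),\qquad\tau=\pm1 .$$

Let $\hat h$ be $h_{\hat\theta}$ clipped to $[-1,1]$, and put $\Xi=\sum_u\psi(u)\hat h(u)$. Since $|h_{\hat\theta}-y|\ge1-y\hat h$,

$$\mathcal L(\hat\theta)\ge1-\tau\gamma_0\Xi-\|\nu_n-\nu_\tau\|_1 .$$

The predictors $\pm h^*$ have losses $1\mp yh^*$, so

$$\min_\Theta\mathcal L\le1-\gamma_0G+\|\nu_n-\nu_\tau\|_1 .$$

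By Eq. (7), for some $\tau$ the event $\tau\Xi\le0$ has probability at least $1/4$. On that event the excess loss is at least $\gamma_0G-2\|\nu_n-\nu_\tau\|_1$, and it is always nonnegative. Taking expectations proves the lemma. ∎
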